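\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ePoA}{\mathrm{ePoA}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{The Limits of Error Tolerance in Parallel-Link Networks\\ with High-Degree Polynomial Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christodoulou, Christoforidis, Sgouritsa and Vlachos showed that a correct prediction of the input rate lets a \emph{coordination mechanism} route non-atomic traffic optimally on parallel links, and they designed mechanisms that tolerate a bounded prediction error. We determine how much error can be tolerated when the latencies are polynomials of degree at most $d$ with non-negative coefficients and $d$ is large. For every bound $\eta$ on the relative error, known to the designer, we find the best worst-case guarantee of deterministic mechanisms with increasing modified latencies. Our bounds match up to an absolute constant factor, and up to $1+o(1)$ when $\eta\gg(\ln d)/d$.

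The guarantee is bounded only if $\eta=O(1/d)$. It then goes through infinitely many phase transitions, and equals $d^{1-1/m+o(1)}$ at $\eta=(m-1)(\ln d)/(4d)$ for each fixed integer $m\ge 2$. It saturates at $\eta\sim(\ln^2 d)/(8d)$. From there on, the best guarantee is $(1+o(1))\,d/(e\ln d)$, with or without the prediction. In particular, prediction-free mechanisms on parallel links improve the worst-case Price of Anarchy by a factor that tends to exactly $e$.
\end{abstract}

\section{Introduction}

Users who choose their own routes can make a congested network much slower than necessary. The Price of Anarchy (PoA) \cite{KP99} measures this loss. For non-atomic traffic it is $4/3$ with affine latencies \cite{RT02} and $(1+o(1))\,d/\ln d$ with polynomial latencies of degree $d$ \cite{Rou03}. Both values are attained on parallel links.

A coordination mechanism (CM) \cite{CKN09,CMP14} tries to reduce the loss by raising the latency functions before the input rate is known. The added delay counts towards the social cost. Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV25} gave the mechanism a prediction $\bar r$ of the rate. For parallel links with affine latencies they obtained a CM that is optimal when the prediction is correct (\emph{consistent}) and always within a factor $2$ of the optimum (\emph{$2$-robust}). They also designed an \emph{error-tolerant} CM, which is given a bound on the prediction error and whose performance degrades continuously up to that bound.

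The guarantees of the error-tolerant CM depend on the coefficients of the latencies, and they are unbounded over all networks. This leaves a basic question: \emph{if the prediction is known to be correct up to a relative error $\eta$, what can be guaranteed on every parallel-link network?} We answer it for polynomial latencies of high degree, over the whole range from an exact prediction to none at all.

\subsection{Our Results}\label{sec:results}

The promise $|r-\bar r|\le\eta\bar r$, with $\eta<1$, confines the rate $r$ to a window $[r_-,r_+]$. We measure the window by its \emph{width}
\[
W=d\ln\frac{r_+}{r_-}=d\ln\frac{1+\eta}{1-\eta},
\]
which is about $2d\eta$ for small $\eta$. Let $T_d(W)$ be the best ratio between equilibrium cost and optimal cost that CMs can guarantee throughout a window of width $W$, in the worst case over parallel-link networks of degree at most $d$. Let $T_d(\infty)$ be the best ratio that can be guaranteed at all rates. Formal definitions are in Section~\ref{sec:prelims}.

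Write $L=\ln d$ and $x_+=\max\{x,0\}$. For $d\ge3$ and integers $1\le j\le L$, define
\begin{equation}\label{eq:w}
\rho_j=\frac{d^{1-1/j}}{j},\qquad \rho_\infty=\frac{d}{eL},\qquad
w(\rho)=\sum_{1\le j\le L} j\Big(\ln\frac{\rho}{\rho_j}\Big)_+ .
\end{equation}
The thresholds satisfy $1=\rho_1<\rho_2<\dots\le\rho_\infty$, and $w$ is continuous and strictly increasing on $[1,\rho_\infty]$. Let $\Psi$ be its inverse, extended by $\Psi(W)=1$ for $W\le0$ and by $\Psi(W)=\rho_\infty$ for $W\ge w(\rho_\infty)$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are constants $K$ and $d_0$ such that, for all $d\ge d_0$ and all $W\in[0,\infty]$,
\[
(1-\eps)\,\Psi(W-K)\;\le\;T_d(W)\;\le\;(1+\eps)\,\Psi(W+K).
\]
\end{theorem}

\begin{itemize}
\item In Section~\ref{sec:upper} we prove the upper bound, for any number of links (Theorem~\ref{thm:upper}). Our mechanisms are also $(1+\delta)(d+1)$-robust, for any $\delta>0$, in case the promise fails.
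\item In Section~\ref{sec:lower} we prove the lower bound (Theorem~\ref{thm:lower}). It uses $O(\ln^3 d)$ links with latencies of the form $ax^d+b$, and it does not assume that the CM is consistent or robust.
\end{itemize}

The following corollary, proved in Appendix~\ref{app}, describes the shape of the answer. Table~\ref{tab} restates it in terms of $\eta$.

\begin{corollary}\label{cor:regimes}
Let $d\to\infty$, with $W$ allowed to depend on $d$.
\begin{enumerate}
\item[(a)] $T_d(W)=\Theta(\Psi(W))$ uniformly in $W$, and $T_d(W)\sim\Psi(W)$ if $W/L\to\infty$.
\item[(b)] If $\limsup W/L<1/2$, then $T_d(W)\sim e^W$.
\item[(c)] If $W/L\to\tau<\infty$, then $T_d(W)=d^{\chi(\tau)+o(1)}$, where $\chi$ interpolates linearly between the points $\big(\frac{m-1}{2},\,1-\frac1m\big)$, $m=1,2,\dots$
\item[(d)] $T_d(\infty)\sim d/(e\ln d)$. Moreover, $T_d(W)\sim T_d(\infty)$ if and only if $\liminf W/L^2\ge1/4$.
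\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Relative error & Best guarantee as $d\to\infty$\\
\midrule
$\eta\le c\,(\ln d)/d$, with $c<1/4$ fixed & $(1+o(1))\,e^{2d\eta}$\\
$\eta=(m-1)(\ln d)/(4d)$, with $m\ge2$ a fixed integer & $d^{1-1/m+o(1)}$\\
$\eta\ge(\ln^2 d)/(8d)$, or no prediction & $(1+o(1))\,d/(e\ln d)$\\
\midrule
No mechanism \cite{Rou03} & $(1+o(1))\,d/\ln d$\\
\bottomrule
\end{tabular}
\caption{The value of a prediction on parallel links.}\label{tab}
\end{table}

Our mechanisms are not exactly consistent, and this is necessary. For every $d\ge1$ and every $\eta>0$, consistent CMs cannot guarantee a ratio below $d+1$ inside the window on all networks (Lemma~\ref{lem:consistent}). Without consistency, $(\frac{1+\eta}{1-\eta})^d$ can be approached (Lemma~\ref{lem:one}). These two elementary facts also cover the affine case. Theorem~\ref{thm:main} is asymptotic in $d$ and does not determine $T_d$ for small degrees.

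\subsection{Related Work}

{\bf Interventions.} Christodoulou, Mehlhorn and Pyrga \cite{CMP14} introduced the engineered PoA. They showed that discontinuous modifications beat $4/3$ on parallel links with affine latencies, and Wang, Yeh and Chen \cite{WYC16} obtained further affine bounds with step taxes. Polynomial latencies are posed as an open problem in \cite{CMP14}. Corollary~\ref{cor:regimes}(d) settles that problem asymptotically for parallel links. We know of no earlier lower bound on $T_d(\infty)$ that grows with $d$, and of no earlier upper bound below the PoA for large $d$. For latencies $ax^d+b$ of a common degree, demand-independent tolls induce the optimal flow at every rate \cite{CKS18}. Our hard instances have this form, so their difficulty comes from counting the charges as cost.

{\bf Coordination mechanisms with predictions.} The closest work is \cite{CCSV25}, from which we take the model and the idea of designing for a given error bound. Holding a link at a chosen load by a jump in its latency is the basic device of \cite{CMP14,CCSV25}, and our mechanisms apply it repeatedly. The authors of \cite{CCSV25} later extended their parallel-link result to polynomials: the optimal robustness of consistent CMs is $d+1$ (see the account in \cite[Section~1.2]{CCSV26}). In \cite{CCSV26} they study general congestion games. They show that exact consistency is incompatible there with tolerating even infinitesimal errors, and they give a positive error-tolerance result for single-commodity networks. We drop exact consistency and determine the optimal worst-case dependence on the error. Demand predictions were used earlier for cost-sharing \cite{GKST22}.

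{\bf Algorithms with predictions.} The collapse of a guarantee under tiny errors is called brittleness in \cite{EADL24}. Online algorithms that know a range for the error are studied, for example, in \cite{ADM25}. Our constant $e$ comes from the identity $\max_{k>0}k\ln(\gamma/k)=\gamma/e$. An equivalent optimization gives the ratio $e$ of randomized online bidding \cite{CKNY08}, although we use no reduction to that problem.

\section{Preliminaries}\label{sec:prelims}

{\bf The setting.} A network consists of finitely many parallel links. The latency $\ell_i$ of link $i$ is a nonzero polynomial of degree at most $d$ with non-negative coefficients. A flow is a vector $f\ge0$. Its rate is $|f|=\sum_if_i$, its cost is $\sum_if_i\ell_i(f_i)$, and its maximum latency is $\Lambda(f)=\max\{\ell_i(f_i):f_i>0\}$. Vectors are compared coordinatewise.

{\bf Optimal flows.} Let $C(r)$ be the minimum cost at rate $r$, and let $A(r)=C(r)/r$. We use the following standard facts \cite{BMW56}. A flow of rate $r$ is optimal if and only if the marginal costs $\ell_i(f_i)+f_i\ell_i'(f_i)$ have a common value $M(r)$ on the used links and are at least $M(r)$ on the others. The function $M$ is continuous and nondecreasing, and $C(r)=\int_0^rM$. Hence $A$ is nondecreasing. We fix optimal flows $f^*(r)$ that are nondecreasing in $r$. Since $x\ell_i'(x)\le d\,\ell_i(x)$ and $\ell_i(zx)\le z^d\ell_i(x)$ for $z\ge1$,
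\begin{equation}\label{eq:basic}
\Lambda(f^*(r))\le M(r)\le(d+1)A(r),\qquad A(zr)\le z^dA(r)\quad(z\ge1).
\end{equation}

{\bf Price of Anarchy.} In a Nash flow $g$ of the unmodified network, all used links have the same latency and no link is faster. The ratio of its cost to the optimum is $\PoA(r)=\Lambda(g)/A(r)$, where $r=|g|$. These flows can also be chosen nondecreasing in $r$. For every fixed single-commodity network with polynomial latencies,
\begin{equation}\label{eq:limits}
\PoA(r)\to1\quad\text{as $r\to0$ and as $r\to\infty$}
\end{equation}
\cite[Corollaries 4.5 and 4.9]{CCMS20}.

{\bf Coordination mechanisms.} As in \cite{CCSV25}, a CM replaces each $\ell_i$ by a strictly increasing, lower semicontinuous function $\hat\ell_i\ge\ell_i$. The choice may depend on the network and the window, but not on the actual rate. A flow $f$ is a Nash flow (user equilibrium) of the CM if
\[
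\hat\ell_i(f_i)\le\lim_{x\downarrow f_k}\hat\ell_k(x)\qquad\text{whenever $f_i>0$ and $k\ne i$.}
\]
Such a flow exists at every rate \cite{BS94}. We write $\hat\Lambda$ for the maximum latency under $\hat\ell$, and $\hat C_N(r)=\sum_if_i\hat\ell_i(f_i)$ for the cost of the Nash flow at rate $r$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:nash}
Let $f$ be a Nash flow of a CM at rate $r>0$.
\begin{enumerate}
\item[(a)] If $x>f_k$, then $\hat\ell_k(x)>\hat\Lambda(f)$. Hence $\hat\Lambda(f)\le\hat\Lambda(g)$ for every flow $g$ with $|g|\ge r$.
\item[(b)] The Nash flow is unique, and it is nondecreasing and continuous in $r$.
\item[(c)] The average cost $\hat C_N(r)/r$ is nondecreasing in $r$.
\end{enumerate}
\end{lemma}

{\bf Error tolerance.} The engineered PoA at rate $r$ is $\ePoA(r)=\hat C_N(r)/C(r)$. A CM is consistent for $\bar r$ if $\ePoA(\bar r)=1$, and it is $\beta$-robust if $\ePoA(r)\le\beta$ for all $r>0$. We define
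\[
T_d(W)=\sup_{\text{network},\ r_->0}\ \inf_{\text{CM}}\ \sup_{r_-\le r\le e^{W/d}r_-}\ePoA(r),
\qquad
T_d(\infty)=\sup_{\text{network}}\ \inf_{\text{CM}}\ \sup_{r>0}\ePoA(r).
\]
The function $T_d$ is nondecreasing on $[0,\infty]$ and is at least $1$.

\section{A Staged Coordination Mechanism for Parallel-Link Networks}\label{sec:upper}

In this section we define a class of mechanisms that work in stages. Each stage limits the load of every link. When all links are full, the limits are lifted, and a link that takes more flow must charge the largest latency reached so far. We then show that the stages can be made to end at rates where this charge is affordable (Lemmas~\ref{lem:free} and~\ref{lem:window}), which gives the upper bound (Theorem~\ref{thm:upper}).

\subsection{\textsc{Staged} Mechanisms}

\begin{definition}[\textsc{Staged} mechanism]
Let $\delta>0$ and let $v^1,\dots,v^N$ be nonzero flows. Put $u^0=0$ and $Q_0=0$. For $1\le j\le N$, let $u^j$ be the coordinatewise maximum of $v^1,\dots,v^j$, and let $Q_j=\Lambda(u^j)=\max_{k\le j}\Lambda(v^k)$. Put $u^{N+1}=(\infty,\dots,\infty)$. The mechanism sets $\hat\ell_i(0)=\ell_i(0)$ and
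\[
\hat\ell_i(x)=(1+\delta\xi_i(x))\max\{\ell_i(x),Q_{j-1}\}\qquad\text{for }u^{j-1}_i<x\le u^j_i,\quad 1\le j\le N+1.
\]
On this interval, $\xi_i$ is any continuous, strictly increasing function with values in $\big(\frac{j-1}{N+1},\frac{j}{N+1}\big]$.
\end{definition}

The functions $\xi_i$ only break ties. Each $\hat\ell_i$ is strictly increasing and left-continuous, so this is a CM. We say that a rate $r$ is \emph{in stage $j$} if $|u^{j-1}|<r\le|u^j|$.

\begin{lemma}\label{lem:staged}
Let $r$ be in stage $j$ of a \textsc{Staged} mechanism, and let $f$ be the Nash flow at rate $r$.
\begin{enumerate}
\item[(a)] $f\le u^j$.
\item[(b)] If a flow $g\le u^j$ has $|g|\ge r$, then $\hat C_N(r)\le(1+\delta)\,r\max\{\Lambda(g),Q_{j-1}\}$.
\item[(c)] If $j\le N$ and $P\ge Q_{j-1}$, then $\hat C_N(r)\le(1+\delta)\big(Pr+\sum_iv_i^j(\ell_i(v_i^j)-P)_+\big)$.
\item[(d)] Suppose that for every $k$ there is a rate $s_k$ with $v^k\ge f^*(s_k)$ and $\Lambda(v^k)\le M(s_k)$. Then the mechanism is $(1+\delta)(d+1)$-robust.
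\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $j\le N$. By Lemma~\ref{lem:nash}(a), $\hat\Lambda(f)\le\hat\Lambda(u^j)\le(1+\frac{\delta j}{N+1})Q_j$. A link loaded beyond $u_i^j$ would have a strictly larger modified latency.

(b) By Lemma~\ref{lem:nash}(a), $\hat C_N(r)\le r\hat\Lambda(g)$, and $\hat\Lambda(g)\le(1+\delta)\max\{\Lambda(g),Q_{j-1}\}$.

(c) By (a), $\hat\ell_i(f_i)\le(1+\delta)(P+(\ell_i(f_i)-P)_+)$. A used link with $\ell_i(f_i)>P$ has $f_i>u_i^{j-1}$, and therefore $f_i\le u_i^j=v_i^j$.

(d) For $k<j$ we have $s_k\le|u^{j-1}|<r$, so $Q_{j-1}\le M(r)$. If $j=N+1$ or $r\le s_j$, apply (b) with $g=f^*(r)$. Otherwise $s_j<r$, so $Q_j\le M(r)$, and we apply (b) with $g=u^j$. In both cases $\hat C_N(r)\le(1+\delta)rM(r)$, and \eqref{eq:basic} completes the proof.
\end{proof}

One stage is enough for narrow windows. The resulting CM is essentially the \textsc{MinCharge} mechanism of \cite{CCSV25}, run with the upper end of the window as its prediction.

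\begin{lemma}\label{lem:one}
For every $d\ge1$, every $\delta>0$ and every window of finite width $W$, there is a $(1+\delta)(d+1)$-robust CM with $\ePoA(r)\le(1+\delta)e^W$ throughout the window.
\end{lemma}

\begin{proof}
Take $N=1$ and $v^1=f^*(r_+)$. Robustness follows from Lemma~\ref{lem:staged}(d). By Lemma~\ref{lem:staged}(a), the Nash flow at rate $r_+$ is $v^1$. For $r\in[r_-,r_+]$, Lemma~\ref{lem:nash}(c) and \eqref{eq:basic} give $\hat C_N(r)/r\le(1+\delta)A(r_+)\le(1+\delta)e^WA(r)$.
\end{proof}

\subsection{Caps}

For the rest of this section, fix $\eps\in(0,1/10]$ and let $d$ be sufficiently large in terms of $\eps$. We aim for a ratio close to a target $\rho\in[\sqrt d/2,\,d]$, and we write
\[
\gamma=(1+\eps)\,d/\rho .
\]
The load limits of each stage will be a scaled optimal flow.

\begin{definition}[Cap]
Let $r>0$ and $P=\rho A(r)$. Let $s>0$ and $\mu\ge P$ satisfy $M(s)\le\mu$ and $C(s)\le\eps Pr$. Then
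\[
v=(1+dP/\mu)^{1/d}f^*(s)
\]
is the \emph{cap at $r$} with parameters $(s,\mu)$. It is \emph{renewable} if $|v|\ge e^{1/d}r$ and $\mu\le\rho A(|v|)$.
\end{definition}

Here $P$ is the latency that we can afford to charge every user at rate $r$. The next lemma shows that a cap costs little beyond this. It also shows that the largest latency of a renewable cap is affordable once the cap is full.

\begin{lemma}\label{lem:cap}
Every cap at $r$ satisfies $\Lambda(v)\le M(s)\le\mu$ and $\sum_iv_i(\ell_i(v_i)-P)_+\le2\eps Pr$.
\end{lemma}

\begin{proof}
Let $f=f^*(s)$, $\theta=P/\mu\le1$ and $z=(1+d\theta)^{1/d}\le2$. By convexity of $k\mapsto z^k$, we have $z^k-1\le k\theta$ for $0\le k\le d$. Applying this to each monomial gives, on every used link,
\[
\ell_i(zf_i)\le\ell_i(f_i)+\theta f_i\ell_i'(f_i)=(1-\theta)\ell_i(f_i)+\theta M(s).
\]
The right-hand side is at most $M(s)$, and it is also at most $\ell_i(f_i)+P$. The sum in the statement is therefore at most $zC(s)\le2\eps Pr$.
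\end{proof}

\subsection{Existence of Renewable Caps}

A network with no renewable cap at some rate must satisfy a family of linear inequalities. It is convenient to state them using an exponential random variable $Z$ with mean $1$. Thus $e^{-Z}$ is uniform on $(0,1)$, $\E Z^2=2$, and $\E e^{\eps Z}=1/(1-\eps)$. Let $x_0=\ln(2\gamma/\eps)$, and note that $x_0\ge1$.

\begin{lemma}[Obstruction lemma]\label{lem:obstruction}
Suppose that no cap at $r$ is renewable. Then there is a bounded nondecreasing function $\varphi:\mathbb R\to\mathbb R$, constant on $[L,\infty)$, such that for every real $k>0$,
\begin{align}
\varphi(x)&\ge x-2-k+\E\,\varphi\big(x-\ln(\gamma/k)+Z\big)\qquad(x_0\le x\le L),\label{eq:step}\\
0&\ge-k+\E\,\varphi\big(L-\ln(\gamma/k)+Z\big).\label{eq:start}
\end{align}
If in addition $0\le W\le L^2$ and every cap $v$ at $r$ has $|v|<e^{W/d}r$, then
\begin{equation}\label{eq:base}
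\varphi(x)\ge x-W-2\qquad(x\le L).
\end{equation}
\end{lemma}

\begin{proof}
Rescale the unit of flow so that $r=1$. Then $C(1)=P/\rho\le\eps P$. We have $M(1)>P$, since otherwise the parameters $(1,P)$ would give a renewable cap.

Let $S\ge1$ satisfy $C(S)=\eps P$. For $\nu>0$, let $s(\nu)$ be the largest $s\in(0,S]$ with $M(s)\le\nu$, or $0$ if there is none. Since $C(t)=\int_0^tM$,
\begin{equation}\label{eq:layer}
C(t)=\int_0^\infty(t-s(\nu))_+\,\mathrm d\nu\qquad(0<t\le S).
\end{equation}
In particular $P/\rho=C(1)\ge P(1-s(P))$, so $s(P)\ge1-1/\rho\ge1-1/L$. Define
\[
\mu_x=dPe^{-x},\qquad\varphi(x)=d\big(1-s(\max\{\mu_x,P\})\big).
\]
As $\mu_L=P$, the function $\varphi$ is bounded, nondecreasing and constant on $[L,\infty)$. Also $s(\mu_x)\le1-\varphi(x)/d$ for every real $x$.

We first show that
\begin{equation}\label{eq:star}
0<t\le S\ \text{ and }\ C(t)\le\gamma\mu_x/d
\quad\Longrightarrow\quad
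d(1-t)\ge-k+\E\,\varphi\big(x-\ln(\gamma/k)+Z\big).
\end{equation}
Indeed, restrict the integral \eqref{eq:layer} to $\nu\le\nu_0:=\gamma\mu_x/k$. This gives
\[
\frac{\gamma\mu_x}{d}\ge\nu_0\big(t-\E\,s(\nu_0e^{-Z})\big)
\ge\nu_0\Big(t-1+\frac1d\,\E\,\varphi\big(x-\ln(\gamma/k)+Z\big)\Big),
\]
and multiplying by $d/\nu_0$ proves \eqref{eq:star}. Taking $t=1$ and $x=L$ yields \eqref{eq:start}.

Now let $x\le L$, $\mu=\mu_x$ and $s=s(\mu)=1-\varphi(x)/d\ge1-1/L$. The parameters $(s,\mu)$ define a cap $v$ with $|v|=s(1+e^x)^{1/d}$. If $x<0$, then $|v|\ge s$. If $0\le x\le L$, then $|v|\ge s+sx/d$. In both cases $|v|\ge s+(x-1)/d$. Since $e^{W/d}\le1+(W+1)/d$ for $0\le W\le L^2$ and large $d$, this proves \eqref{eq:base}.

Finally, suppose that $x_0\le x\le L$, and put $t=se^{(x-1)/d}\le e^{-1/d}|v|$. The cap $v$ is not renewable, so either $t<1$ or $A(|v|)<\mu/\rho$. In both cases $A(t)\le\mu/\rho$. The condition $x\ge x_0$ gives $\mu/\rho\le\eps P/2$. If $t>1$, then $M(1)>P$ implies $P(t-1)\le C(t)\le t\eps P/2$. Hence $t\le1+\eps$ in all cases, and
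\[
C(t)\le(1+\eps)\mu/\rho=\gamma\mu/d\le\eps P .
\]
Thus $t\le S$ and \eqref{eq:star} applies. Since $t\ge s+s(x-1)/d\ge s+(x-2)/d$, we have $d(1-t)\le\varphi(x)-x+2$, which proves \eqref{eq:step}.
\end{proof}

Inequality \eqref{eq:step} describes a random walk that collects a reward $x-2-k$ at each step, with a drift that we control through $k$. The choice $k=\gamma/e$ makes the drift zero. If $\gamma$ is below $eL$ by a constant factor, the walk can collect reward near $L$ forever, which is impossible for a bounded $\varphi$. The next proof makes this precise.

\begin{lemma}\label{lem:free}
If $\gamma=(1-\eps)eL$, then there is a renewable cap at every rate.
\end{lemma}

\begin{proof}
Suppose not, and take $\varphi$ from Lemma~\ref{lem:obstruction}. Let $D=\sqrt L$. For large $d$ we have $x_0\le L-D$. Put
\[
\psi(x)=-\frac{\gamma}{2D}(L-x)_+^2,\qquad\Delta=\inf_{x\ge L-D}\big(\varphi(x)-\psi(x)\big).
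\]
The infimum is finite, and it equals the infimum over $[L-D,L]$. Consider $x=L-y$ with $0\le y\le D$.

{\bf Case 1:} $y\le D-1$. Use \eqref{eq:step} with $k=\gamma/e$. We have $x-1+Z\ge L-D$ and
\[
\E\,\psi(x-1+Z)\ge-\frac{\gamma}{2D}\E(y+1-Z)^2=\psi(x)-\frac{\gamma}{2D}.
\]
Hence $\varphi(x)-\psi(x)-\Delta\ge L-D-2-\gamma/e-\gamma/(2D)=\eps L-O(\sqrt L)$.

{\bf Case 2:} $y>D-1$. Use \eqref{eq:step} with $k=\gamma$. We have $x+Z\ge L-D$ and
\[
\E\,\psi(x+Z)\ge-\frac{\gamma}{2D}(y^2-2y+2)\ge\psi(x)+\gamma-\frac{2\gamma}{D}.
\]
Hence $\varphi(x)-\psi(x)-\Delta\ge L-D-2-2\gamma/D=L-O(\sqrt L)$.

For large $d$ we obtain $\varphi-\psi\ge\Delta+1$ on all of $[L-D,L]$, a contradiction.
\end{proof}

For larger $\gamma$ a renewable cap need not exist. If the window is narrow enough, however, we can then cross the rest of it in a single stage.

\begin{lemma}\label{lem:window}
Suppose that $\gamma\ge e^{1+\eps}L$ and that, for some integer $1\le m\le L$,
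\begin{equation}\label{eq:hyp}
0\le W<\sum_{j=1}^m\Big(L-j\ln\frac\gamma j-\frac2\eps\Big).
\end{equation}
Then at every rate $r$ there is a cap $v$ that is renewable or satisfies $|v|\ge e^{W/d}r$.
\end{lemma}

\begin{proof}
Suppose not. Since \eqref{eq:hyp} implies $W\le L^2$, Lemma~\ref{lem:obstruction} gives a function $\varphi$ satisfying \eqref{eq:step}, \eqref{eq:start} and \eqref{eq:base}. Let $B=\ln(2/\eps)$, so that $2\le B\le1/\eps$ and $x_0=\ln\gamma+B$. For integers $1\le k\le m$, define
\[
\beta_k=\sum_{j=1}^{k-1}\Big(j\ln\frac\gamma j+B\Big),\qquad
\psi_k(x)=kx-\beta_k-\frac k\eps\,e^{\eps(x-L)} .
\]
We have $(k/\gamma)^\eps\le e^{-\eps(1+\eps)}\le1-\eps$, and so
\begin{equation}\label{eq:psi}
-k+\E\,\psi_k\big(x-\ln(\gamma/k)+Z\big)\ge\psi_k(x)-k\ln(\gamma/k).
\end{equation}

We show by induction on $k$ that $\varphi+W+2\ge\psi_k$ on $\mathbb R$. On $[L,\infty)$ the function $\varphi$ is constant and $\psi_k$ is nonincreasing, so it suffices to consider $x\le L$. The case $k=1$ follows from \eqref{eq:base}. Assume the claim for some $k<m$.

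Let $x\le x_0$. The function $j\ln(\gamma/j)$ increases on $[1,\gamma/e]$, so $\beta_{k+1}\ge kx_0$. Hence $\psi_{k+1}(x)\le x$, and \eqref{eq:base} applies again. If instead $x_0\le x\le L$, then \eqref{eq:step}, the induction hypothesis and \eqref{eq:psi} give
\[
\varphi(x)+W+2\ge x-2+\psi_k(x)-k\ln(\gamma/k)\ge\psi_{k+1}(x).
\]
This completes the induction.

Now apply \eqref{eq:start} and \eqref{eq:psi} with $k=m$. We obtain
\[
W\ge\psi_m(L)-m\ln\frac\gamma m-2\ge\sum_{j=1}^m\Big(L-j\ln\frac\gamma j-B-\frac1\eps\Big),
\]
which contradicts \eqref{eq:hyp}.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Let $0<\delta\le\eps\le1/10$ and $K=5/\eps^3$, and let $d$ be sufficiently large in terms of $\eps$. On every parallel-link network of degree at most $d$:
\begin{enumerate}
\item[(a)] some CM has $\ePoA(r)\le(1+O(\eps))\,\rho_\infty$ for all $r>0$;
\item[(b)] for every window of finite width $W$, some $(1+\delta)(d+1)$-robust CM has $\ePoA(r)\le(1+O(\eps))\,\Psi(W+K)$ throughout the window.
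\end{enumerate}
The constants in $O(\eps)$ are absolute.
\end{theorem}

\begin{proof}
Both parts use a chain of caps. Given $r_-\le r_+$, put $r_0=r_-$. For $j=1,2,\dots$, choose a cap $v^j$ at $r_{j-1}$ that is renewable or has rate at least $r_+$, and put $r_j=|v^j|$. Stop at the first $N\ge1$ with $r_N\ge r_+$. Provided that such caps exist, the process terminates, because a renewable cap increases the rate by a factor of at least $e^{1/d}$.

Consider the \textsc{Staged} mechanism for $v^1,\dots,v^N$. Let $r\ge r_-$ be in the stage of $v^j$, and let $P=\rho A(r_{j-1})$. Then $r\ge r_{j-1}$. Every earlier cap $v^k$ is renewable, so $\Lambda(v^k)\le\rho A(r_k)\le P$ by Lemma~\ref{lem:cap}. Lemmas~\ref{lem:staged}(c) and~\ref{lem:cap} now give
\begin{equation}\label{eq:chain}
\hat C_N(r)\le(1+\delta)(Pr+2\eps Pr_{j-1})\le(1+\delta)(1+2\eps)\,\rho\,C(r).
\end{equation}

(a) Let $\rho=\frac{1+\eps}{1-\eps}\rho_\infty$, so that $\gamma=(1-\eps)eL$. By \eqref{eq:limits}, we can choose $r_-<r_+$ with $\PoA(r)\le2$ for all $r\notin(r_-,r_+)$. By Lemma~\ref{lem:free}, there is a chain in which every cap, including the last, is renewable. Put one more stage in front of it, given by the unmodified Nash flow $g$ at rate $r_-$. Since $\Lambda(g)\le2A(r_-)\le\rho A(r_0)$, the proof of \eqref{eq:chain} still applies to every rate in the stage of a cap.

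For the remaining rates, apply Lemma~\ref{lem:staged}(b) to the unmodified Nash flow at rate $r$. In the first stage $r\le r_-$ and this flow is at most $g$, so $\ePoA(r)\le2(1+\delta)$. In the final, unbounded stage $r>r_N\ge r_+$, and $g,v^1,\dots,v^N$ all have maximum latency at most $\rho A(r)$. Hence $\ePoA(r)\le(1+\delta)\rho$.

(b) Let $\rho'=\Psi(W+K)$. If $\rho'\ge e^{-2\eps}\rho_\infty$, use the mechanism from (a), which is $(d+1)$-robust for large $d$. Otherwise $w(\rho')=W+K$. If moreover $\rho'<\rho_2=\sqrt d/2$, then $\rho'=e^{W+K}$, and Lemma~\ref{lem:one} suffices.

In the remaining case, take $\rho=(1+\eps)e^\eps\rho'\in[\sqrt d/2,d]$. Then $\gamma=e^{-\eps}d/\rho'\ge e^{1+\eps}L$ and
\[
L-j\ln(\gamma/j)=j\ln(\rho'/\rho_j)+\eps j .
\]
Let $m$ be the largest integer $j\le L$ with $\rho_j\le\rho'$. The sum in \eqref{eq:hyp} is at least
\[
w(\rho')-\sum_{j\ge1}\Big(\frac2\eps-\eps j\Big)_+\ge W+K-\frac4{\eps^3}>W .
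\]
By Lemma~\ref{lem:window}, the chain exists for the window $[r_-,r_+]$, and \eqref{eq:chain} covers the whole window. Robustness follows from Lemmas~\ref{lem:staged}(d) and~\ref{lem:cap}.
\end{proof}

\section{Limits of Error-Tolerant Design}\label{sec:lower}

In this section we first show that exact consistency leaves no uniform error tolerance (Lemma~\ref{lem:consistent}). We then construct networks that are hard for every CM (Lemma~\ref{lem:ladder}), and choose their parameters to match the upper bound (Theorem~\ref{thm:lower}).

\subsection{Consistent Mechanisms}

The following example adapts the instance of \cite[Lemma~3]{CCSV25} by making the second link steep. The network depends on $\eta$, so the example is compatible with continuity of the ePoA on each fixed network.

\begin{lemma}\label{lem:consistent}
Let $d\ge1$ and $\eta,\eps>0$. There are a two-link network of degree at most $d$ and a prediction $\bar r$ such that every consistent CM has $\ePoA(r)\ge d+1-\eps$ at some rate with $|r-\bar r|\le\eta\bar r$.
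\end{lemma}

\begin{proof}
For small $t\in(0,\eta)$, let $\ell_1(x)=x^d$ and $\ell_2(x)=ax+b$, where $a=(d+1)/t^2$ and $b=d+1-t$. At $\bar r=1+t/(2a)$ the unique optimal flow is $(1,t/(2a))$. A consistent CM has this as its Nash flow, so $\hat\ell_1(x)>b$ for all $x>1$ by Lemma~\ref{lem:nash}(a).

At rate $r=1+t$, either link 1 carries more than $1$ or link 2 carries at least $t$. In both cases $\hat C_N(r)\ge b$, whereas $C(r)\le(1+t)^{d+1}$. The ratio of these bounds tends to $d+1$ as $t\to0$.
\end{proof}

\subsection{Ladder Networks}

Our hard networks have one large link and many small ones. The small links cannot absorb all the growth in demand, so the load of the large link must increase somewhere in the window. At that moment nearly all users pay the largest latency in the network. We arrange the small links so that no such moment is cheap.

\begin{definition}[Ladder network]
Let $1\le m\le L$ be an integer, let $h_1,\dots,h_m\in(0,L]$, and let $n=\lceil L^2\rceil$. The network has a \emph{main link} with latency $\ell_0(x)=x^d$, and $m$ \emph{ladders}. Ladder $k$ has \emph{height} $h_k$ and consists of $n$ links with latencies
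\[
\ell_{k,i}(x)=e^{ih_k/n}+\frac1d\Big(\frac{x}{\kappa_k}\Big)^d\quad(1\le i\le n),\qquad\text{where }\kappa_k=\frac{h_k}{nd}.
\]
We call $\kappa_k$ the \emph{capacity} of these links, and we put $h_0=L$ and $H=h_1+\dots+h_m$.
\end{definition}

Routing $y/d$ units on a ladder of height at least $y$ costs at most about $e^y/d$. The main link behaves like a ladder of height $h_0$, since a load of $1-(L-y)/d$ on it also costs about $e^y/d$. This reduces the lower bound to a statement about heights.

\begin{lemma}\label{lem:ladder}
Let $\gamma\ge1$. Suppose that for every $p\ge0$ there are $y_k\in[0,h_k]$, $0\le k\le m$, with
\begin{equation}\label{eq:rearrange}
\sum_{k=0}^my_k\ge L+\sum_{k=1}^m\min\{p,h_k\}\qquad\text{and}\qquad\sum_{k=0}^me^{y_k}\le\gamma e^p .
\end{equation}
Then $T_d(H+2/\sqrt d)\ge(1-o(1))\,d/\gamma$, where the $o(1)$ term depends only on $d$.
\end{lemma}

\begin{proof}
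Let $\zeta=d^{-3/2}$, $r_-=1$ and $r_+=1+H/d+2\zeta$. This window has width at most $H+2/\sqrt d$. Fix a CM on the ladder network. If the main link carries less than $1$ at rate $r_+$, let $r=r_+$. Otherwise, let $r$ be the least rate at which it carries exactly $1$, which exists by Lemma~\ref{lem:nash}(b). In both cases $r$ lies in the window, and the Nash flow $f$ at rate $r$ has $f_0\le1$.

{\bf Case 1:} $\sum_{k,i}(f_{k,i}-\kappa_k)_+>\zeta$. Some ladder link exceeds its capacity by at least $\zeta/(mn)$, and hence by a factor of at least $1+1/(L^2\sqrt d)$. For large $d$, its cost is at least
\[
\frac{\zeta}{mnd}\Big(1+\frac1{L^2\sqrt d}\Big)^d\ge\exp(d^{1/3}).
\]
Using only the main link shows that $C(r)\le r_+^{d+1}\le e^{2L^2}$. Thus $\ePoA(r)\ge d\ge d/\gamma$ for large $d$.

{\bf Case 2:} $\sum_{k,i}(f_{k,i}-\kappa_k)_+\le\zeta$. Then $r\le1+H/d+\zeta<r_+$, so $r$ is the least rate at which the main link carries $1$. Write $\hat\ell_0(1)=e^p$, where $p\ge0$. Then $\hat C_N(r)\ge e^p$.

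At every smaller rate the main link carries less than $1$, so by Lemma~\ref{lem:nash}(a) every used link has latency below $e^p$. By continuity, a link used at rate $r$ is also used at some smaller rate. Hence $f_{k,i}>0$ implies $ih_k/n\le p$, and
\[
r\le1+\frac1d\sum_{k=1}^m\min\{p,h_k\}+\zeta .
\]

Take $y_0,\dots,y_m$ as in \eqref{eq:rearrange}. Route $1-(L-y_0)/d$ units on the main link, at a cost of at most $e^{y_0-L}=e^{y_0}/d$. Route $y_k/d$ units on ladder $k$, filling its links to capacity in increasing order of $i$. Since $h_k/n\le1/L$, this costs at most
\[
\frac1d\int_0^{y_k}\Big(e^{q+1/L}+\frac1d\Big)\mathrm dq\le(1+o(1))\frac{e^{y_k}}d .
\]
By \eqref{eq:rearrange}, this flow has a rate $r'\ge\max\{1,r-\zeta\}$ and costs at most $(1+o(1))\gamma e^p/d$. As $r\le(1+\zeta)r'$, inequality \eqref{eq:basic} gives $C(r)\le(1+\zeta)^{d+1}C(r')\le(1+o(1))\gamma e^p/d$. Therefore $\ePoA(r)\ge(1-o(1))\,d/\gamma$.
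\end{proof}

\subsection{One Ladder}

A single ladder shows that Lemma~\ref{lem:one} is asymptotically optimal for narrow windows.

\begin{lemma}\label{lem:oneladder}
If $d\to\infty$ and $\limsup W/L<1/2$, then $T_d(W)\ge(1-o(1))e^W$.
\end{lemma}

\begin{proof}
The claim is trivial if $W\le2/\sqrt d$. Otherwise let $m=1$ and $h_1=h=W-2/\sqrt d$. Given $p\ge0$, take $y_1=h$ and $y_0=L+\min\{p,h\}-h$. Then \eqref{eq:rearrange} holds with $\gamma=de^{-h}+e^h=(1+o(1))\,de^{-W}$, and Lemma~\ref{lem:ladder} applies.
\end{proof}

\subsection{Many Ladders}

In general we use roughly one ladder for each positive term of the sum \eqref{eq:w}, with a height close to that term. Each phase transition thus corresponds to the appearance of a new ladder.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\alpha\in(0,1]$ and let $K=2/\alpha^3+1$. As $d\to\infty$, uniformly in $\rho\in[1,\rho_\infty]$,
\[
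T_d\big(w(\rho)+K\big)\ge(1-o(1))\,e^{-2\alpha}\rho .
\]
\end{theorem}

\begin{proof}
Let $c=2/\alpha$ and $\gamma=e^{2\alpha}d/\rho\ge e^{1+2\alpha}L$. Take $d$ so large that $(1+c)/L\le\alpha$. For real $0\le k\le L+1$, define
\[
G_k=\ln\frac{\gamma}{k+c},\qquad h_k=L-kG_k .
\]
Then $G_k$ is decreasing and $G_k\ge1+2\alpha-(1+c)/L\ge1+\alpha$. The derivative of $h_k$ in $k$ is $-G_k+k/(k+c)\le-\alpha$. Since $h_0=L$ and $h_{\lceil L\rceil}<0$, there is an integer $0\le m<L$ with $h_m>0\ge h_{m+1}$. If $m=0$, then $\gamma\ge d$, and the claim follows from $T_d\ge1$. So assume $m\ge1$, and consider the ladder network with heights $h_1,\dots,h_m$.

{\bf The width.} For $1\le k\le m$,
\[
h_k=k\ln\frac{\rho}{\rho_k}-2\alpha k+k\ln\Big(1+\frac ck\Big)\le k\ln\frac{\rho}{\rho_k}+c-2\alpha k .
\]
Hence $H\le w(\rho)+c^2/(2\alpha)=w(\rho)+2/\alpha^3$, and so $H+2/\sqrt d\le w(\rho)+K$.

{\bf Condition \eqref{eq:rearrange}.} Fix $p\ge0$. From $h_{m+1}\le0$ we get $L\le(m+1)G_{m+1}\le(m+1)G_m$, that is, $h_m\le G_m$. So there is a least integer $k\in\{1,\dots,m\}$ with $h_k\le p+G_k$. Put
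\[
y_j=\min\{p+G_k,\,h_j\}\qquad(0\le j\le m).
\]
For $j\ge k$ we have $y_j=h_j$. Consecutive heights differ by at least $\alpha$, and $1/(1-e^{-\alpha})\le c$, so
\[
\sum_{j=0}^me^{y_j}\le ke^{p+G_k}+ce^{h_k}\le(k+c)e^{p+G_k}=\gamma e^p .
\]
If $y_0=L$, then $y_j=h_j$ for every $j$, and the first inequality of \eqref{eq:rearrange} is immediate. Otherwise $y_j=p+G_k$ for all $j<k$. This is clear for $k=1$, and for $k\ge2$ it follows from $h_{k-1}>p+G_{k-1}>p+G_k$. Using $kG_k+h_k=L$, we obtain
\[
\sum_{j=0}^my_j=k(p+G_k)+\sum_{j=k}^mh_j=L+kp+\sum_{j=k+1}^mh_j\ge L+\sum_{j=1}^m\min\{p,h_j\}.
\]
Thus \eqref{eq:rearrange} holds, and Lemma~\ref{lem:ladder} gives the bound $(1-o(1))\,d/\gamma=(1-o(1))e^{-2\alpha}\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}, applied with a sufficiently small parameter. For the lower bound, choose $\alpha$ with $e^{-2\alpha}>1-\eps$, and let $K$ be as in Theorem~\ref{thm:lower}. If $W<K$, then $\Psi(W-K)=1\le T_d(W)$. Otherwise apply Theorem~\ref{thm:lower} with $\rho=\Psi(W-K)$, for which $w(\rho)+K\le W$. Since $\Psi$ is nondecreasing, the larger of the two constants $K$ works for both bounds.
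\end{proof}

\appendix
\section{Deferred Proofs from Sections~\ref{sec:results} and~\ref{sec:prelims}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
(a) Every used link $i$ satisfies $\hat\ell_i(f_i)\le\lim_{y\downarrow f_k}\hat\ell_k(y)<\hat\ell_k(x)$. The first inequality is the equilibrium condition if $i\ne k$, and monotonicity if $i=k$. If $|g|\ge r$, then either $g=f$ or $g_k>f_k$ for some $k$, which gives the second claim.

(b) Let $f'$ be a Nash flow at a rate $r'\ge r$. If $f_i>f_i'$ for some $i$, then $f_k'>f_k$ for some $k$. Part (a) then gives both $\hat\Lambda(f)>\hat\Lambda(f')$ and $\hat\Lambda(f')>\hat\Lambda(f)$, which is impossible. Hence $0\le f_i'-f_i\le r'-r$ for every $i$.

(c) By (a) and (b),
\[
\hat C_N(r')-\hat C_N(r)\ge\sum_i(f_i'-f_i)\hat\ell_i(f_i')\ge(r'-r)\hat\Lambda(f)\ge(r'-r)\frac{\hat C_N(r)}r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
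(a) As a function of $\ln\rho$, the function $w$ is convex with slope at least $1$. So $\ln\Psi$ is $1$-Lipschitz on $\mathbb R$ and concave on $[0,\infty)$, with values in $[0,L]$. Its slope at a point $W'>0$ is therefore at most $\min\{1,L/W'\}$. Hence $\Psi(W+K)/\Psi(W-K)$ is at most $e^{2K}$, and for fixed $K$ it tends to $1$ if $W/L\to\infty$. Both claims now follow from Theorem~\ref{thm:main}.

(b) Combine Lemmas~\ref{lem:one} and~\ref{lem:oneladder}.

(c) Fix $y\in[0,1)$ and an integer $J>1/(1-y)$. For large $d$ we have $\rho_J>d^y$, so only the terms with $j<J$ contribute to $w(d^y)$. Thus
\[
\frac{w(d^y)}{L}\longrightarrow\sum_{j\ge1}\big(1-j(1-y)\big)_+ .
\]
The limit is continuous and strictly increasing in $y$. It equals $(m-1)/2$ at $y=1-1/m$ and is linear between these points, so its inverse is $\chi$. Hence $\Psi(W)=d^{\chi(\tau)+o(1)}$, and (a) applies.

(d) The first claim is Theorem~\ref{thm:main} with $W=\infty$. For the second, a Riemann sum gives
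\[
w(\rho_\infty)=\sum_{1\le j\le L}\Big(L-j\ln\frac{eL}{j}\Big)\sim L^2\int_0^1(1-u+u\ln u)\,\mathrm du=\frac{L^2}{4}.
\]
For $j\le L/2$ we have $\rho_j\le(2/e)\rho_\infty$. So the slope of $w$ with respect to $\ln\rho$ is $\Theta(L^2)$ throughout $[(2/e)\rho_\infty,\rho_\infty]$. It follows that $\Psi(W\pm K)\sim\rho_\infty$, for fixed $K$, if and only if $W\ge L^2/4-o(L^2)$. It also follows that if $W\le c'L^2$ for a fixed $c'<1/4$, then $\limsup\Psi(W+K)/\rho_\infty$ is bounded by a constant below $1$ that depends only on $c'$. Theorem~\ref{thm:main}, applied along a subsequence if necessary, gives both directions.
\end{proof}

\end{document}
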